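# Monotonicity and loss of uniformity in the time step for the V-cycle multigrid finite element method

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit time step of length $\tau$ adds $\nu=2/\tau$ times the mass matrix to the stiffness matrix. Chen, Bu, Qi and Wang based their multigrid analysis of the Riesz tempered fractional problem on the expectation that this system becomes easier as $\tau\to0$. We study how far this is true for the symmetric V-cycle with nested spaces, inherited forms and an exact coarsest solve.

With Richardson smoothing in the mass inner product, it is true for every symmetric positive definite form. Suppose level $k\le J$ uses $m$ steps of length $(\Lambda_k+\nu)^{-1}$, where $\Lambda_k$ bounds the stationary spectrum. Then $(\Lambda_J+\nu)^{2m}$ times the contraction number is nonincreasing in $\nu$, and the exponent is optimal.

With a fixed number of damped Jacobi steps, the expectation is false in general. For linear elements on quasi-uniform meshes and a scalar diffusion coefficient of contrast $\kappa$, the cycle count satisfies $\Theta(\nu)\le C(\Theta(0)+\sqrt{\kappa\Theta(0)})$. This bound is attained in dimensions $d\ge3$, and up to a logarithm for $d=2$. For the heat equation in a square with a Ventcel condition of order $\alpha\in(1,2]$ on one side, we prove $\Theta\asymp1+\tau^{1/(1+\alpha)}/(h+\tau^{1/2})$ on uniform meshes. That cycle converges uniformly for the stiffness matrix and for the mass matrix, but not for their combinations.

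## 1. Introduction

A tempered Lévy flight that is killed on leaving an interval leads to the Riesz tempered fractional problem

$$u_t-\nabla_x^{\alpha,\lambda}u+\sigma u=f\quad\text{in }(0,1)\times(0,T],\qquad u=0\quad\text{outside }(0,1),\tag{1.1}$$

with $1<\alpha<2$ and $\lambda,\sigma\ge0$. Its energy form is

$$b(u,v)=\frac12\iint_{\mathbb R^2}(u(x)-u(y))(v(x)-v(y))\,\mu(x-y)\,dx\,dy+\sigma(u,v),\tag{1.2}$$

where $\mu(z)=c_\alpha e^{-\lambda|z|}|z|^{-1-\alpha}$ and $c_\alpha=-1/(2\cos(\pi\alpha/2)\Gamma(-\alpha))>0$. For this or any other symmetric parabolic problem, each Crank–Nicolson step requires the solution of

$$a_\nu(z,v):=b(z,v)+\nu(z,v)=(g,v)\qquad\forall v\in V_J,\qquad \nu=2/\tau,\tag{1.3}$$

in a finite element space $V_J$.

Chen, Bu, Qi and Wang [6] solve (1.3) by a V-cycle multigrid method (MGM) with $m$ damped Jacobi steps. Following Bank and Dupont [1], they start from the premise that the problem should become easier as $\tau\to0$, since the mass matrix then dominates. They state a contraction number $C^*/(m+C^*)$ independent of $h$ and $\tau$. However, the proof in [6, §4.2] produces $C^*=C(1+\tau^{-1}h^\alpha)^2$, which grows as $\tau\to0$. The premise itself is left untested.

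The stationary V-cycle is well understood without full regularity. See [4, 5] for second order problems, and [3, 7, 8] for multilevel methods for fractional problems. Bounds that are uniform in the time step are proved in [1, 2, 11, 13, 15], by carrying out the multilevel analysis again for the shifted form. Kolev, Xu and Zhu [9] treat piecewise constant coefficients resolved by the coarsest mesh. For constant density they obtain effective condition numbers that are polylogarithmic in $h$. They observe deterioration when density and diffusion jump in different ways. I know of no earlier result that bounds the contraction number for (1.3) by the stationary one for a general form.

Let $\rho(\nu)$ be the contraction number of the symmetric V-cycle in the energy norm. Put $\Theta=(1+\rho)/(1-\rho)$, which is comparable to the number of cycles needed to halve the error. The stationary problem is $\nu=0$. We prove the following.

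1. **Richardson smoothing** (Theorem 3.4). Take any nested spaces and any symmetric positive definite $b$. Smooth in the mass inner product with step lengths $(\Lambda_k+\nu)^{-1}$, where $\Lambda_k$ bounds the stationary spectrum on level $k$. Then
$$\rho(\nu)\le(1+\nu/\Lambda_J)^{-2m}\rho(0),$$
and the exponent is optimal. For (1.1) with $\Lambda_k\asymp h_k^{-\alpha}$, the factor is at most $(1+c\tau^{-1}h^\alpha)^{-2m}$. Monotonicity of $\rho$ also holds for Chebyshev smoothers with shifted roots.

2. **Jacobi smoothing with a diagonal comparable to a multiple of the mass matrix** (Corollary 3.5). Monotonicity holds up to a constant. For the symmetric cycle of [6] with weight $1/2$, we get $\Theta(\nu)\le144\,\Theta(0)$ for all $\alpha,\lambda,\sigma,h,m$.

3. **Jacobi smoothing with variable coefficients** (Theorems 4.1 and 4.2). Take linear elements, quasi-uniform meshes, fixed $m$, and a scalar diffusion coefficient of contrast $\kappa$. Then $\Theta(\nu)\le C(\Theta(0)+\sqrt{\kappa\Theta(0)})$. This is attained for $d\ge3$, and up to a factor $|\log h|$ for $d=2$. For (1.1), a rank-one change of the stiffness matrix keeps $\Theta(0)$ bounded but gives $\Theta\asymp\tau^{-1/\alpha}$ for $2h^\alpha\le\tau\le2$.

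4. **Jacobi smoothing for a fixed operator** (Theorem 5.2). Place the form (1.2), or its local version $\alpha=2$, on one side of a square in which the heat equation holds. On uniform meshes and for fixed $m$,
$$\Theta\asymp1+\frac{\tau^{1/(1+\alpha)}}{h+\tau^{1/2}}.$$
So this problem becomes harder as $\tau$ decreases from $1$ to $h^2$.

The density is constant in all our examples. Section 2 collects the tools, Sections 3–5 contain the proofs, and Section 6 lists what remains open.

## 2. Preliminaries

The constants $c,C>0$, and those implicit in $\asymp$, are independent of $J$, $h$, $\nu$ and $\kappa$. They may depend on $\alpha,\lambda,\sigma$, the domain, the mesh regularity, the coarsest mesh, $m$ and the Jacobi weight $\eta$.

### 2.1. Multigrid method

Let $V_1\subset\dots\subset V_J$, $J\ge2$, be finite-dimensional real spaces with two inner products $(\cdot,\cdot)$ and $b$. Write $a=a_\nu$, and denote the three norms by $\|\cdot\|$, $\|\cdot\|_b$ and $\|\cdot\|_a$. Define $A_k:V_k\to V_k$ by $(A_kv,w)=b(v,w)$. Let $Q_k$ and $P_k$ be the orthogonal projections onto $V_k$ for $(\cdot,\cdot)$ and $a$, respectively, with $Q_0=0$.

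**Definition 2.1.** Let $G_k:V_k\to V_k$ be the error operator of all pre-smoothing steps on level $k$. We assume that it is self-adjoint for $a$, with $\|G_k\|_a<1$. The V-cycle error operators are

$$E_1=0,\qquad E_k=G_k\,[I-(I-E_{k-1})P_{k-1}]\,G_k.\tag{2.1}$$

We set $\rho(\nu)=\|E_J\|_a$ and $\Theta(\nu)=(1+\rho(\nu))/(1-\rho(\nu))$.

A *chain* for $v\in V_l$ is a sequence $y=(y_1,\dots,y_l)$ with $y_k\in V_k$ and $y_l=v$. Unless stated otherwise, $l=J$. We put $y_0=0$ and $\bar\partial y_k=y_k-y_{k-1}$. On $V_k$ define

$$[w]_k^2=a((I-G_k^2)^{-1}w,w),\qquad \mathcal G_k(w)=a((I+G_k)(I-G_k)^{-1}w,w),$$

$$\mathcal G_k^*(u)=a((I-G_k)(I+G_k)^{-1}u,u)=\sup_{w\in V_k}\frac{a(u,w)^2}{\mathcal G_k(w)}.$$

The next lemma is a form of the Xu–Zikatanov identity [17]. We include a proof.

**Lemma 2.2.** *The operator $E_l$ is self-adjoint for $a$, with spectrum in $[0,1)$. With minima taken over all chains for $v\in V_l$,*

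$$Z_l(v):=a(E_l(I-E_l)^{-1}v,v)=\min_y\sum_{k=2}^l[G_ky_k-y_{k-1}]_k^2,\tag{2.2}$$

$$a((I+E_l)(I-E_l)^{-1}v,v)=\min_y\Big\{\|y_1\|_a^2+\frac12\sum_{k=2}^l\big(\mathcal G_k(\bar\partial y_k)+\mathcal G_k^*(y_k+y_{k-1})\big)\Big\}.\tag{2.3}$$

*Proof.* The first assertion follows from (2.1) by induction. For positive definite $X,Y$ and any $T$,

$$\langle(X+TYT^*)^{-1}v,v\rangle=\min_w\big\{\langle X^{-1}(v-Tw),v-Tw\rangle+\langle Y^{-1}w,w\rangle\big\},$$

with minimizer $w=YT^*(X+TYT^*)^{-1}v$. Apply this repeatedly to $I-E_k=(I-G_k^2)+G_k(I-E_{k-1})P_{k-1}G_k$. It gives

$$a((I-E_l)^{-1}v,v)=\min_y\Big\{\|y_1\|_a^2+\sum_{k=2}^l[y_k-G_ky_{k-1}]_k^2\Big\}.$$

Expanding the squares shows that

$$[y_k-G_ky_{k-1}]_k^2-[G_ky_k-y_{k-1}]_k^2=\|y_k\|_a^2-\|y_{k-1}\|_a^2,$$

$$[y_k-G_ky_{k-1}]_k^2+[G_ky_k-y_{k-1}]_k^2=\tfrac12\mathcal G_k(\bar\partial y_k)+\tfrac12\mathcal G_k^*(y_k+y_{k-1}).$$

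By the first identity, the last minimand and the one in (2.2) differ by the constant $\|v\|_a^2$. This proves (2.2). Adding the two minimands gives (2.3). ∎

A *stationary smoother* is given by a symmetric form $s_k\ge a$ on $V_k$. It has $G_k=K_k^m$, where $s_k((I-K_k)v,w)=a(v,w)$ for all $w\in V_k$. The operator $K_k$ is self-adjoint for $a$, with spectrum in $[0,1)$.

**Lemma 2.3** (Comparison of smoothers). *For a stationary smoother,*

$$\tfrac13\big(a+\tfrac2m s_k\big)(w,w)\le\mathcal G_k(w)\le\big(a+\tfrac2m s_k\big)(w,w).\tag{2.4}$$

*If another stationary smoother with the same $m$ satisfies $\gamma^{-1}s_k\le s_k'\le\gamma s_k$ on all levels, then $\Theta'\le3\gamma\Theta$.*

*Proof.* For $0<x\le1$ and $q=(1-x)^m$, we have $1-mx\le q\le(1+mx)^{-1}$. Hence

$$\frac13\Big(1+\frac2{mx}\Big)\le\max\Big(1,\frac2{mx}-1\Big)\le\frac{1+q}{1-q}\le1+\frac2{mx}.$$

Since $a((I-K_k)^{-1}w,w)=s_k(w,w)$, this gives (2.4). The forms $\mathcal G_k$ of the two smoothers are therefore within a factor $3\gamma$ of each other, and so are their duals $\mathcal G_k^*$. Now use (2.3). ∎

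### 2.2. Finite element estimates

Except in §3.1, we work with nested, conforming, shape-regular, quasi-uniform simplicial meshes of a Lipschitz polytope $\Omega\subset\mathbb R^d$. Their sizes are $h_k=2^{1-k}h_1$, and $h=h_J$. The space $V_k$ consists of continuous piecewise linear functions, with nodal basis $\phi_i$ and nodes $x_i$. Except in Section 5, these functions vanish on $\partial\Omega$. The inner product $(\cdot,\cdot)$ is that of $L^2(\Omega)$.

Damped Jacobi smoothing is the stationary smoother with

$$s_k(w,w)=\eta^{-1}|w|_{k,\nu}^2,\qquad |w|_{k,\nu}^2=\sum_i a_\nu(\phi_i,\phi_i)\,w(x_i)^2,\qquad 0<\eta\le\frac1{d+1}.$$

For $d=1$ this is the range of weights used in [6]. The next lemma shows that $s_k\ge a$ for all the finite element forms considered below.

**Lemma 2.4.** *Each of the forms $(u,v)$, $\int\omega\nabla u\cdot\nabla v$ with $\omega\ge0$, and (1.2) on a uniform mesh is at most $d+1$ times its diagonal.*

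*Proof.* For the local forms, only $d+1$ basis functions are nonzero on each element. For (1.2) we may therefore take $\sigma=0$. Let $B$ be the centred cubic B-spline. Then

$$b(\phi_0,\phi_n)=h_k^2\int_0^\infty\mu(h_kt)\,[2B(n)-B(n+t)-B(n-t)]\,dt.$$

For $n\ge2$ the bracket is nonpositive. For $n=1$ it equals $-t^2+\frac23t^3$ on $(0,1]$, and it is at most $\frac13$ for $t\ge1$. Since $t^2\mu(h_kt)$ decreases,

$$b(\phi_0,\phi_1)\le h_k^2\mu(h_k)\big(-\tfrac23+\tfrac13\big)<0.$$

The entries sum to zero over $n\in\mathbb Z$, because $\sum_nB(n+t)=1$. Gershgorin's theorem gives the constant $2$. ∎

A *reference form* $b_0$ of order $\alpha$ is one of the following:

- $\int\nabla u\cdot\nabla v$, with $\alpha=2$ and any $d$;
- the form (1.2) on uniform meshes of $(0,1)$, with $1<\alpha<2$.

In both cases $b_0(v,v)\asymp\|v\|_{H^{\alpha/2}(\mathbb R^d)}^2$, and $b_0(\phi_i,\phi_i)\asymp h_k^{d-\alpha}$. We use two standard estimates [3, 8, 14, 16]:

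$$\sum_{k=1}^Jh_k^{-\alpha}\|(Q_k-Q_{k-1})v\|^2\le Cb_0(v,v)\qquad(v\in V_J),\tag{2.5}$$

$$|b_0(v,w)|\le C2^{-(k-i)/4}(h_ih_k)^{-\alpha/2}\|v\|\,\|w\|\qquad(v\in V_i,\ w\in V_k,\ i\le k).\tag{2.6}$$

For (1.2), the second follows from $|b_0(v,w)|\le C\|v\|_{H^{\alpha/2+1/4}}\|w\|_{H^{\alpha/2-1/4}}$ and inverse inequalities. For $\alpha=2$ it follows by elementwise integration by parts and needs no boundary condition.

Put $N_k(u)=\sup_{w\in V_k}b_0(u,w)/(h_k^{-\alpha/2}\|w\|)$. By (2.6) and Young's convolution inequality, every chain satisfies

$$b_0(y_J,y_J)+\sum_{k=1}^JN_k(y_k)^2\le C\sum_{k=1}^Jh_k^{-\alpha}\|\bar\partial y_k\|^2.\tag{2.7}$$

For Jacobi smoothing, define $R_{k,\nu}(u)=\sup_{w\in V_k}a_\nu(u,w)/|w|_{k,\nu}$, and

$$\Phi_\nu(y)=\|y_1\|_a^2+\sum_{k=2}^J\big(|\bar\partial y_k|_{k,\nu}^2+R_{k,\nu}(y_k)^2\big).$$

We call the $k$-th term the *cost of level $k$*. Since $s_k\ge a$,

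$$R_{k,\nu}(u)\le C\|u\|_a\le C|u|_{k,\nu}\qquad(u\in V_k).\tag{2.8}$$

**Lemma 2.5.** *For Jacobi smoothing and $v\in V_J$,*

$$a((I+E_J)(I-E_J)^{-1}v,v)\asymp\min_y\Phi_\nu(y),\qquad\text{and hence}\qquad\Theta(\nu)\asymp\max_{v\ne0}\min_y\frac{\Phi_\nu(y)}{\|v\|_a^2}.$$

*Every chain satisfies $\|y_k\|_a^2\le\Phi_\nu(y)$ for all $k$.*

*Proof.* By (2.4), $\mathcal G_k\asymp|\cdot|_{k,\nu}^2$ and $\mathcal G_k^*\asymp R_{k,\nu}^2$. Insert $y_k+y_{k-1}=2y_k-\bar\partial y_k$ in (2.3) and use (2.8). For the last assertion, sum the inequalities

$$\|y_k\|_a^2-\|y_{k-1}\|_a^2\le2a(y_k,\bar\partial y_k)\le R_{k,\nu}(y_k)^2+|\bar\partial y_k|_{k,\nu}^2.\qquad∎$$

The next lemma controls the mass term on the fine levels. The idea of cutting a multilevel decomposition at a level determined by $\tau$ appears in [2].

**Lemma 2.6.** *Suppose that $|w|_{k,0}^2\ge ch_k^{-\beta}\|w\|^2$ on every $V_k$, for a fixed $\beta>0$. Let $y$ be a chain for $v$, let $F=\Phi_0(y)$, and put $t=\nu h_l^\beta$ for some $1\le l\le J$. Then*

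$$\nu\|y_l\|^2+\sum_{k>l}\big(|\bar\partial y_k|_{k,\nu}^2+R_{k,\nu}(y_k)^2\big)\le C(1+t)(F+\nu\|v\|^2).$$

*Proof.* We have

$$\|v-y_k\|\le C\sum_{i>k}h_i^{\beta/2}|\bar\partial y_i|_{i,0}\le Ch_k^{\beta/2}F^{1/2}.$$

Thus $\|y_k\|^2\le2\|v\|^2+Ch_k^\beta F$, which bounds the first term. Since $|w|_{k,\nu}^2\asymp|w|_{k,0}^2+\nu\|w\|^2$, for $k>l$ we get $|\bar\partial y_k|_{k,\nu}^2\le C(1+t)|\bar\partial y_k|_{k,0}^2$ and

$$R_{k,\nu}(y_k)^2\le2R_{k,0}(y_k)^2+\frac{C\nu^2\|y_k\|^2}{h_k^{-\beta}+\nu}\le2R_{k,0}(y_k)^2+C\nu h_k^\beta(\nu\|v\|^2+F).$$

Now sum over $k>l$. ∎

## 3. Monotonicity of the V-cycle MGM in the time step

### 3.1. Richardson smoothing

In this subsection the spaces and the two inner products are arbitrary.

**Definition 3.1.** For each $k\ge2$, choose positive numbers $\Lambda_{k,1},\dots,\Lambda_{k,m}$, independent of $\nu$, such that

$$p_k(x)=\prod_{n=1}^m(1-x/\Lambda_{k,n})$$

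has modulus less than $1$ on the spectrum of $A_k$. *Richardson smoothing* takes $m$ steps of lengths $(\Lambda_{k,n}+\nu)^{-1}$, so that

$$G_{k,\nu}=\prod_{n=1}^m\Big(I-\frac{A_k+\nu}{\Lambda_{k,n}+\nu}\Big)=\frac{p_k(A_k)}{p_k(-\nu)}.$$

We speak of *constant steps* if $\Lambda_{k,n}=\Lambda_k\ge\lambda_{\max}(A_k)$ for all $n$.

Constant steps give the stationary smoother $s_k=(\Lambda_k+\nu)(\cdot,\cdot)$. The definition also includes the Chebyshev smoothers of [12], with their roots shifted by $\nu$.

**Lemma 3.2.** *For Richardson smoothing, $Z_{l,\nu}(v)\le Z_{l,0}(v)$ for all $l$, all $\nu\ge0$ and all $v\in V_l$.*

*Proof.* Let $\nu>0$. Fix $k$, and put $q=p_k^2$ and $\xi=2\sum_n\Lambda_{k,n}^{-1}$. Then

$$q(x)\ge1-\xi x\qquad\text{for all real }x.$$

This is trivial if $\xi x\ge1$. Otherwise it is the inequality $\prod(1-t_i)\ge1-\sum t_i$ for numbers $t_i\le1$ of one sign. For $x$ in the spectrum of $A_k$, it follows that

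$$0<\frac{1-q(x)}x\le\xi\le\frac{q(-\nu)-1}\nu,\qquad\text{and so}\qquad\frac{q(-\nu)-q(x)}{x+\nu}\ge\frac{1-q(x)}x.$$

By the spectral theorem,

$$[w]_{k,\nu}^2=q(-\nu)\big((A_k+\nu)(q(-\nu)-q(A_k))^{-1}w,w\big)\le p_k(-\nu)^2\,[w]_{k,0}^2.\tag{3.1}$$

Let $y$ be a minimizing chain in (2.2) for the stationary problem. Put $\pi_l=1$ and $\pi_{k-1}=\pi_k/p_k(-\nu)$, so that $0<\pi_k\le1$. The rescaled sequence $\tilde y_k=\pi_ky_k$ is again a chain for $v$, and

$$G_{k,\nu}\tilde y_k-\tilde y_{k-1}=\pi_{k-1}(G_{k,0}y_k-y_{k-1}).$$

By (2.2) and (3.1),

$$Z_{l,\nu}(v)\le\sum_{k=2}^l\pi_k^2\,[G_{k,0}y_k-y_{k-1}]_{k,0}^2\le Z_{l,0}(v).\qquad∎$$

The rescaling is a discrete version of the substitution $u\mapsto e^{\sigma t}u$ used in [6], with the level index in the role of time.

To obtain the optimal factor we separate the finest level from the others. For $f\in V_J$, put

$$Z_\nu^*(f)=\sup_{w\in V_{J-1}}\{2(f,w)-Z_{J-1,\nu}(w)\}\in[0,\infty].$$

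**Lemma 3.3.** *For Richardson smoothing and $r>0$, we have $\rho(\nu)\le r$ if and only if*

$$\big((G_{J,\nu}^2-r)(A_J+\nu)^{-1}f,f\big)\le rZ_\nu^*(f)\qquad\forall f\in V_J.$$

*Proof.* Write $G=G_{J,\nu}$, $P=P_{J-1}$, $S=I-(I-E_{J-1})P$ and $Y=E_{J-1}(I-E_{J-1})^{-1}$. The operators $S$ and $Y$ are positive semidefinite for $a$, and $\rho=\|GS^{1/2}\|_a^2$. Hence $\rho\le r$ if and only if

$$\|GSv\|_a^2\le r\,a(Sv,v)\qquad\forall v\in V_J.$$

Put $e=Sv$ and $u=v-e\in V_{J-1}$. Then $Pe=Yu$ and $a(Sv,v)=\|e\|_a^2+a(Yu,u)$. Conversely, if $u\in V_{J-1}$ and $Pe=Yu$, then $S(e+u)=e$. The condition therefore reads

$$\|Ge\|_a^2-r\|e\|_a^2\le r\,a(Yu,u)\qquad\text{whenever }Pe=Yu.$$

For $f=(A_J+\nu)e$, we have $Z_\nu^*(f)=\sup_w\{2a(Pe,w)-a(Yw,w)\}$. This equals $a(Yu,u)$ if $Pe=Yu$, and it is infinite if $Pe$ is not in the range of $Y$. Since $G$ commutes with $A_J$, the lemma follows. ∎

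**Theorem 3.4** (Monotonicity of the V-cycle MGM). *Let the nested spaces and the inner products be arbitrary, and use Richardson smoothing.*

*(a) The contraction number $\rho(\nu)$ is nonincreasing on $[0,\infty)$.*

*(b) With constant steps, $(\Lambda_J+\nu)^{2m}\rho(\nu)$ is nonincreasing, and*

$$\lim_{\nu\to\infty}(\Lambda_J+\nu)^{2m}\rho(\nu)=\|(I-Q_{J-1})(\Lambda_J-A_J)^m\|^2.$$

*Proof.* Replacing $b$ by $a_{\nu_0}$ and $\Lambda_{k,n}$ by $\Lambda_{k,n}+\nu_0$ preserves the hypotheses. It is therefore enough to compare $\nu$ with $0$.

Part (a) follows from Lemma 3.2, because

$$\frac{\rho(\nu)}{1-\rho(\nu)}=\max_{v\ne0}\frac{Z_{J,\nu}(v)}{\|v\|_b^2+\nu\|v\|^2}.$$

For (b), put $\theta=(1+\nu/\Lambda_J)^{-2m}$ and $q(x)=(1-x/\Lambda_J)^{2m}$, so that $G_{J,\nu}^2=\theta q(A_J)$. Let $\rho(0)<r<1$, and choose $x_0\in(0,\Lambda_J)$ with $q(x_0)=r$. On $(0,\Lambda_J]$ the function $q$ decreases, while $x/(x+\nu)$ increases. Hence

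$$\frac{q(x)-r}{x+\nu}\le\frac{x_0}{x_0+\nu}\cdot\frac{q(x)-r}x.$$

Lemma 3.2 gives $Z_0^*\le Z_\nu^*$. Using Lemma 3.3 for the stationary problem, we obtain

$$\big((G_{J,\nu}^2-\theta r)(A_J+\nu)^{-1}f,f\big)\le\frac{\theta x_0}{x_0+\nu}\big((q(A_J)-r)A_J^{-1}f,f\big)\le\theta rZ_0^*(f)\le\theta rZ_\nu^*(f).$$

By Lemma 3.3 again, $\rho(\nu)\le\theta r$. Now let $r\downarrow\rho(0)$.

Finally, as $\nu\to\infty$ we have $E_{J-1}\to0$ and $P_{J-1}\to Q_{J-1}$. Therefore

$$(\Lambda_J+\nu)^{2m}E_J\to(\Lambda_J-A_J)^m(I-Q_{J-1})(\Lambda_J-A_J)^m,$$

and the spectral radii converge. ∎

The limit in (b) is positive unless $(\Lambda_J-A_J)^mV_J\subset V_{J-1}$. Apart from that case, the exponent $2m$ cannot be increased for any hierarchy. If $J=2$ and $V_1$ is invariant under $A_2$, the function in (b) is constant.

Thus every stationary V-cycle bound for these smoothers holds for all time steps, with the same constant.

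### 3.2. Jacobi smoothing for the tempered fractional problem

**Corollary 3.5.** *Let $s_{k,\nu}$ be stationary smoothers. Suppose that there are numbers $\Lambda_k\ge\lambda_{\max}(A_k)$ and $\gamma\ge1$ with*

$$\gamma^{-1}(\Lambda_k+\nu)\|w\|^2\le s_{k,\nu}(w,w)\le\gamma(\Lambda_k+\nu)\|w\|^2$$

*for all $k\ge2$, $\nu\ge0$ and $w\in V_k$. Then $\Theta(\nu')\le9\gamma^2\Theta(\nu)$ whenever $\nu'\ge\nu$. For (1.2) on uniform meshes with Jacobi weight $\eta\le1/2$, one may take $\gamma=2/\eta$.*

*Proof.* Use Lemma 2.3 to pass to Richardson smoothing, apply Theorem 3.4, and pass back.

For (1.2), the number $b_k=b(\phi_i,\phi_i)$ is independent of $i$, and

$$s_{k,\nu}(w,w)=\eta^{-1}\big(b_k+\tfrac23\nu h_k\big)\sum_iw(x_i)^2.$$

Since $\|w\|^2\le h_k\sum_iw(x_i)^2\le3\|w\|^2$, the hypothesis holds with $\Lambda_k=3b_k/(\eta h_k)$. Lemma 2.4 gives $\Lambda_k\ge\lambda_{\max}(A_k)$. ∎

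For (1.2), the chain $y_k=Q_kv$ and the estimates (2.5), (2.7) give $\Theta(0)\le C$, as in [8]. Corollary 3.5 then gives uniformity in $h$ and $\tau$ for the symmetric cycle of [6], with no regularity assumption.

**Remark 3.6.** Exact monotonicity already fails for Jacobi smoothing in the simplest case. Take $b=\int_0^1u'v'$, $h_1=1/2$, $J=2$, $m=1$ and $\eta=1/2$. Then $\rho$ is the maximum of $\|K_2e\|_a^2/\|e\|_a^2$ over all $e$ that are $a$-orthogonal to $V_1$. For $\nu=0$ it equals $1/4$, attained at the nodal vector $(1,0,-1)$. As $\nu\to\infty$ it tends to $29/64$, attained in the limit at $(5,-6,5)$.

## 4. Multigrid method for variable coefficients

From now on we use Jacobi smoothing, with $m$ and $\eta$ fixed.

### 4.1. An upper bound in terms of the contrast

**Theorem 4.1.** *Let $b(u,v)=\int_\Omega\omega\nabla u\cdot\nabla v$, where $\omega$ is measurable and $1\le\omega\le\kappa$. Then, with $C$ independent of $\omega$,*

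$$\Theta(\nu)\le C\big(\Theta(0)+\sqrt{\kappa\Theta(0)}\big)\qquad\forall\nu\ge0.$$

*Proof.* Write $\|w\|_\omega^2=\int\omega w^2$. For $w\in V_k$, summing over the elements $T$ of level $k$ gives

$$|w|_{k,0}^2\asymp h_k^{-2}\sum_T\|w\|_{L^\infty(T)}^2\int_T\omega.$$

The gradient of $w$ is constant on $T$, so $\|w\|_{L^\infty(T)}\le|w(x)|+Ch_k|\nabla w(x)|$ for every $x\in T$. Hence

$$ch_k^{-2}\|w\|_\omega^2\le|w|_{k,0}^2\le C\big(h_k^{-2}\|w\|_\omega^2+\|w\|_b^2\big).\tag{4.1}$$

In particular, Lemma 2.6 applies with $\beta=2$.

Let $\nu>0$ and $v\in V_J$. By Lemma 2.5 there is a chain $y$ for $v$ with $F=\Phi_0(y)\le C\Theta(0)\|v\|_b^2$. The left inequality in (4.1) gives $\|v-y_l\|_\omega\le Ch_lF^{1/2}$, and Lemma 2.5 gives $\|y_l\|_b^2\le F$. With $t=\nu h_l^2$, the right inequality then yields

$$|y_l|_{l,\nu}^2\le C\big(\kappa t^{-1}\nu\|v\|^2+F+\nu\|y_l\|^2\big).$$

Let $\tilde y$ be the chain obtained by setting $y_k=0$ for $k<l$. Lemma 2.6 and (2.8) give

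$$\Phi_\nu(\tilde y)\le C\big((1+t)\Theta(0)+\kappa/t\big)\|v\|_a^2.\tag{4.2}$$

If $l=1$, the term $\kappa/t$ is absent, since level $1$ costs only $\|y_1\|_a^2\le F+\nu\|y_1\|^2$.

Put $t_*=\sqrt{\kappa/\Theta(0)}$. There are three cases.

- If $\nu h_1^2\le t_*$, take $l=1$ in (4.2).
- If $\nu h_J^2\le t_*<\nu h_1^2$, choose $l$ with $t_*/4\le t\le t_*$.
- If $\nu h_J^2>t_*$, use the chain $(0,\dots,0,v)$. It costs at most $C(\kappa h^{-2}+\nu)\|v\|^2\le C(1+\kappa/t_*)\|v\|_a^2$.

In each case Lemma 2.5 gives the result. ∎

### 4.2. One stiff element

Let $T_J\subset T_{J-1}\subset\dots\subset T_1$ be closed elements of the successive meshes, with $T_1\subset\Omega$. For a reference form $b_0$ of order $\alpha$, put

$$b(u,v)=b_0(u,v)+(\kappa-1)\int_{T_J}\nabla u\cdot\nabla v.\tag{4.3}$$

For $d=1$ this changes the stiffness matrix by rank one. It is well known that features not resolved by the coarse meshes can slow multilevel methods; see, e.g., [10]. For $d=1$, the feature in (4.3) is harmless in the stationary problem, and the slowdown is caused by the mass term.

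**Theorem 4.2.** *Let $b$ be given by (4.3), with $\kappa\ge1+h^{-d-\alpha}$.*

*(a) We have $\limsup_{\nu\to\infty}\Theta(\nu)\le C$, and*

$$\Theta(0)\le CM_d,\qquad M_1=1,\quad M_2=J^2,\quad M_d=h^{2-d}\ \ (d\ge3).$$

*(b) For $1\le\nu\le h^{-\alpha}$, we have $\Theta(\nu)\ge c\,\nu^{d/\alpha}$.*

*(c) If $d=1$, then $\Theta(\nu)\asymp\nu^{1/\alpha}$ in this range.*

*Proof.* Fix a vertex $x_0$ of $T_J$. Let $\chi_k\in V_k$ be the sum of the basis functions at the vertices of $T_k$. The last term of (4.3) contributes to $|w|_{k,\nu}^2$ an amount comparable to

$$(\kappa-1)h^dh_k^{-2}\|w\|_{L^\infty(T_k)}^2.\tag{4.4}$$

We call this the stiff part.

(a) The bound as $\nu\to\infty$ follows from the chain $(0,\dots,0,v)$.

For $\nu=0$, let $v\in V_J$ and $\bar v=v(x_0)$. For $k<J$, let $e_k\in V_k$ equal $\bar v-Q_kv$ at the vertices of $T_k$ and vanish at all other nodes. Put $e_J=0$ and $y_k=Q_kv+e_k$. Then $y_k=\bar v$ on $T_k$ for $k<J$.

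The stiff part of $|\bar\partial y_k|_{k,0}^2$ therefore vanishes for $2\le k<J$. For $k=J$, it is at most $C(\kappa-1)\int_{T_J}|\nabla v|^2$. Moreover $b(y_k,\cdot)=b_0(y_k,\cdot)$ for $k<J$, and $R_{J,0}(v)\le C\|v\|_b$. By (2.5) and (2.7),

$$\Phi_0(y)\le C\|v\|_b^2+C\sum_kh_k^{-\alpha}\|e_k\|^2.$$

Put $v_i=(Q_i-Q_{i-1})v$ and $\zeta_i=h_i^{-\alpha/2}\|v_i\|$. For $x\in T_k$,

$$|Q_kv(x)-\bar v|\le Ch_k\sum_{i\le k}\|\nabla v_i\|_\infty+\sum_{i>k}\|v_i\|_\infty.$$

Inverse inequalities then give

$$h_k^{-\alpha/2}\|e_k\|\le C\sum_{i\le k}2^{-(k-i)(1+(d-\alpha)/2)}\zeta_i+C\sum_{i>k}2^{(i-k)(d-\alpha)/2}\zeta_i.$$

By Young's inequality and (2.5),

$$\sum_kh_k^{-\alpha}\|e_k\|^2\le C\Big(1+\sum_{n=1}^J2^{n(d-\alpha)/2}\Big)^2\sum_i\zeta_i^2\le CM_d\|v\|_b^2.$$

Lemma 2.5 proves (a).

(b) Let $n$ be the first level with $\nu h_n^\alpha\le1$, so that $h_n\asymp\nu^{-1/\alpha}$. Take $v=\chi_n$. It is constant on $T_J$, so $\|v\|_a^2\le C\nu^{1-d/\alpha}$.

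Let $y$ be any chain for $v$. Then $|y_1(x_0)|\le C\|y_1\|\le C\nu^{-1/2}\|y_1\|_a$. Since $(\kappa-1)h^d\ge\nu$, (4.4) gives

$$|\bar\partial y_k(x_0)|\le C\nu^{-1/2}h_k|\bar\partial y_k|_{k,\nu}\qquad(k\ge2).$$

The values $\bar\partial y_k(x_0)$, $1\le k\le J$, sum to $v(x_0)=1$. The Cauchy–Schwarz inequality gives $\Phi_\nu(y)\ge c\nu$, and (b) follows from Lemma 2.5.

(c) Let $d=1$. Take the chain $y$ from (a) and the level $n$ from (b). Set $\tilde y_k=\bar v\chi_k$ for $k<n$, and $\tilde y_k=y_k$ for $k\ge n$.

By Lemma 2.6 with $\beta=\alpha$, both $\nu\|y_n\|^2$ and the total cost of the levels $k>n$ are at most $C\|v\|_a^2$. Since $\tilde y_k=y_k$ on $T_k$, the stiff parts are those of (a). For $k\le n$ we have $h_k^{-\alpha}\le C\nu$. The remaining cost of such a level is thus at most $C\nu(\|\tilde y_k\|^2+\|\tilde y_{k-1}\|^2)$; if $n=J$, we bound $R_{J,\nu}(v)$ by (2.8) instead. Summing gives

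$$\Phi_\nu(\tilde y)\le C\|v\|_a^2+C\nu\bar v^2.$$

Fourier inversion and the Cauchy–Schwarz inequality show that

$$\bar v^2\le C\|v\|_a^2\int_{\mathbb R}\frac{d\xi}{|\xi|^\alpha+\nu}=C\nu^{1/\alpha-1}\|v\|_a^2.$$

Hence $\Theta(\nu)\le C\nu^{1/\alpha}$. ∎

**Corollary 4.3** (Sharpness of Theorem 4.1). *In (4.3), take $\alpha=2$, $\kappa=1+h^{-d-2}$ and $\nu=h^{-2}\ge1$. Then*

$$\Theta(\nu)\ge c\big(\Theta(0)+\sqrt{\kappa\Theta(0)}\big)\quad(d\ge3),\qquad \Theta(\nu)\ge\frac cJ\big(\Theta(0)+\sqrt{\kappa\Theta(0)}\big)\quad(d=2).$$

*Proof.* Theorem 4.2 gives $\Theta(\nu)\ge ch^{-d}$. It also bounds $\Theta(0)+\sqrt{\kappa\Theta(0)}$ by $Ch^{-d}$ for $d\ge3$, and by $CJh^{-2}$ for $d=2$. ∎

## 5. Multigrid method for a tempered fractional boundary condition

The form (4.3) depends on the mesh. We now give an example with a fixed operator, for which many eigenvalues of $E_J$ approach $1$.

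Let $\Omega=(0,1)^2$ and $\Sigma=(0,1)\times\{0\}$. Consider

$$u_t-\Delta u=f\ \text{ in }\Omega,\qquad\partial_nu-\nabla_x^{\alpha,\lambda}u+\sigma u=0\ \text{ on }\Sigma,\qquad u=0\ \text{ on }\partial\Omega\setminus\Sigma.$$

Its form is

$$b(u,v)=\int_\Omega\nabla u\cdot\nabla v+b_\Sigma(u,v),\tag{5.1}$$

where $b_\Sigma$ is the form (1.2) applied to the traces on $\Sigma$. We also allow the local reference form $b_\Sigma=\int_\Sigma u_xv_x$. This is the case $\alpha=2$, and it gives the classical Ventcel condition $\partial_nu-u_{xx}=0$.

We use the uniform right-triangle meshes with legs $h_k=2^{-k}$. Functions in $V_k$ vanish on $\partial\Omega\setminus\Sigma$. Let $W_k$ be the space of their traces on $\Sigma$, and let $Q_k^\Sigma$ be the $L^2(\Sigma)$-projection onto it. For $g\in W_k$, let $L_kg\in V_k$ have trace $g$ and vanish at all nodes off $\Sigma$.

For $w\in V_k$ and $g\in W_k$, scaling gives

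$$|w|_{k,\nu}^2\asymp(h_k^{-2}+\nu)\|w\|^2+h_k^{-\alpha}\|w\|_\Sigma^2,\qquad h_k\|w\|_\Sigma^2\le C\|w\|^2,\qquad\|L_kg\|^2\le Ch_k\|g\|_\Sigma^2.\tag{5.2}$$

We write $N_k^\Sigma$ for the functional $N_k$ of §2.2 formed with $b_\Sigma$.

**Lemma 5.1.** *Every $v\in V_J$, with trace $g$, has a chain $y$ such that $y_k|_\Sigma=Q_k^\Sigma g$ and*

$$\Phi_0(y)+\sum_kN_k^\Sigma(Q_k^\Sigma g)^2\le C\|v\|_b^2.$$

*Proof.* Put $g_k=(Q_k^\Sigma-Q_{k-1}^\Sigma)g$. By (5.2), (2.5) and $\alpha>1$,

$$\sum_kh_k^{-2}\|L_kg_k\|^2\le C\sum_kh_k^{-\alpha}\|g_k\|_\Sigma^2\le C\|v\|_b^2.$$

The function $w=v-\sum_kL_kg_k$ vanishes on $\partial\Omega$, and (2.7) gives $\|\nabla w\|\le C\|v\|_b$. Let $Q_k^\circ$ be the $L^2$-projection onto $V_k\cap H_0^1(\Omega)$. Define the chain by

$$\bar\partial y_k=L_kg_k+(Q_k^\circ-Q_{k-1}^\circ)w.$$

By (2.5) and (5.2), $\sum_k|\bar\partial y_k|_{k,0}^2\le C\|v\|_b^2$. The remaining terms are bounded by applying (2.7) to the two parts of (5.1) separately. ∎

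**Theorem 5.2** (Exact order of the cycle count). *For (5.1) with $1<\alpha\le2$, we have $\Theta(0)\le C$, and for all $J\ge2$ and $\tau=2/\nu>0$,*

$$\Theta(\nu)\asymp X:=1+\frac{\tau^{1/(1+\alpha)}}{h+\tau^{1/2}}.$$

*If $1<\nu\le h^{-1-\alpha}$, then at least $\frac12\nu^{1/(2\alpha)}$ eigenvalues of $E_J$ exceed $1-C/X$.*

*Proof.* Let $v\in V_J$ have trace $g$, and let $y$ be the chain of Lemma 5.1. Lemma 2.6 applies with $\beta=2$.

*Step 1: the outer ranges.* If $\nu\le1$, Lemma 2.6 with $l=1$ gives $\Theta(\nu)\le C$. If $\nu>h^{-1-\alpha}$, then (5.2) gives $|v|_{J,\nu}^2\le C\nu\|v\|^2$, and the chain $(0,\dots,0,v)$ gives $\Theta(\nu)\le C$. In both ranges $X\asymp1$ for $\nu>0$, and always $\Theta\ge1$.

From now on, let $1<\nu\le h^{-1-\alpha}$, and put

$$\delta=\max(h,\nu^{-1/2}),\qquad H=\nu^{-1/(1+\alpha)}.$$

Then $\delta\le H<1$, $H^{-\alpha}=\nu H$ and $X\asymp H/\delta$. Let $l$ and $n$ be the first levels with $h_l\le H$ and $h_n\le\delta$. Then $l\le n$, $h_l\ge H/2$ and $h_n\ge\delta/2$.

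*Step 2: the upper bound.* We have $\|g\|_\Sigma^2\le2\|v\|\,\|\nabla v\|\le\nu^{-1/2}\|v\|_a^2$. Also $\|g\|_\Sigma^2\le C(\nu h)^{-1}\|v\|_a^2$ by (5.2). Together these give

$$\|g\|_\Sigma^2\le C(\nu\delta)^{-1}\|v\|_a^2.\tag{5.3}$$

Define a chain for $v$ by

$$\tilde y_k=0\quad(k<l),\qquad\tilde y_k=L_kQ_k^\Sigma g\quad(l\le k<n),\qquad\tilde y_k=y_k\quad(k\ge n).$$

Both $\nu\|y_n\|^2$ and the total cost of the levels $k>n$ are at most $C\|v\|_a^2$. This is trivial if $n=J$. Otherwise $\nu h_n^2\le1$, and it follows from Lemma 2.6.

For $l\le k\le n$ we have $h_k^{-2}\le4\nu$. By (5.2) and the inverse inequality, level $k$ costs at most a constant times

$$\nu\|\tilde y_k\|^2+\nu\|\tilde y_{k-1}\|^2+h_k^{-\alpha}\|\bar\partial\tilde y_k\|_\Sigma^2+N_k^\Sigma(Q_k^\Sigma g)^2.$$

For $k>l$, the trace of $\bar\partial\tilde y_k$ equals that of $\bar\partial y_k$. By Lemma 5.1, the last two terms therefore sum to at most $C\|v\|_b^2+CH^{-\alpha}\|g\|_\Sigma^2$. Moreover,

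$$\sum_{l\le k<n}\nu\|\tilde y_k\|^2\le C\nu\sum_{k\ge l}h_k\|g\|_\Sigma^2\le C\nu H\|g\|_\Sigma^2.$$

With (5.3), we conclude that

$$\Phi_\nu(\tilde y)\le C\|v\|_a^2+C\nu H\|g\|_\Sigma^2\le C(H/\delta)\|v\|_a^2.$$

*Step 3: the lower bound.* Let $y$ now be any chain for $v$. By (5.2), level $k$ costs at least

$$c\,(h_k^{-\alpha}+\nu h_k)\|\bar\partial y_k\|_\Sigma^2.$$

This includes $k=1$, because $\nu>1$ and $h_1=1/2$. Furthermore,

$$\sum_k\frac1{h_k^{-\alpha}+\nu h_k}\le\sum_{h_k\le H}h_k^\alpha+\sum_{h_k>H}\frac1{\nu h_k}\le\frac C{\nu H}.$$

The traces of the $\bar\partial y_k$ sum to $g$, so the Cauchy–Schwarz inequality gives

$$\Phi_\nu(y)\ge c\,\nu H\|g\|_\Sigma^2.\tag{5.4}$$

Put $\ell=(\nu\delta)^{-1/\alpha}$, which lies in $[H,1)$. Let $j$ be the first level with $h_j\le\ell$. Then $j\le n$ and $h_j\ge\ell/2$. For $g\in W_j$ and $v=L_ng$, inverse inequalities give

$$\|v\|_a^2\le C(\nu h_n+h_j^{-\alpha})\|g\|_\Sigma^2\le C\nu\delta\|g\|_\Sigma^2.$$

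By (5.4) and Lemma 2.5, the Rayleigh quotient of $(I+E_J)(I-E_J)^{-1}$ is at least $cH/\delta$ on the space $L_nW_j$. This space has dimension

$$2^j-1\ge\frac1{2\ell}\ge\frac12\nu^{1/(2\alpha)}.$$

The min-max principle gives both the lower bound for $\Theta$ and the eigenvalue count. ∎

With $\tau=h$, comparable to the step sizes used in the experiments of [6], Theorem 5.2 gives $\Theta\asymp h^{-(\alpha-1)/(2\alpha+2)}$. The worst order occurs at $\tau\asymp h^2$, where $\Theta\asymp h^{-(\alpha-1)/(\alpha+1)}$. For the classical Ventcel condition, $\Theta\asymp\tau^{-1/6}$ throughout $h^2\le\tau\le1$.

**Remark 5.3.** No fixed number of additional smoothing steps removes the loss. By (2.4), the minimand in (2.3) is at least

$$\frac1{3m}\Big(\|y_1\|_a^2+\sum_{k\ge2}|\bar\partial y_k|_{k,\nu}^2\Big).$$

The lower bounds for $\Theta$ in Theorems 4.2 and 5.2 use only these terms. They therefore hold for every $m$ with constant $c/m$, where $c$ is independent of $m$ and $\eta$.

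## 6. Conclusions

Whether a smaller time step helps the V-cycle depends on the smoother. With Richardson smoothing in the mass inner product it never slows the cycle, and constant steps gain the optimal factor $(1+\nu/\Lambda_J)^{-2m}$. With Jacobi smoothing, monotonicity survives up to a constant when the diagonal is comparable to a multiple of the mass matrix. Without that condition, uniform convergence for the stiffness matrix and for the mass matrix does not imply uniform convergence for their combinations.

Three questions are not settled here: the optimal power of $\kappa$ in Theorem 4.1 for $d=1$, the logarithmic gap for $d=2$, and whether Theorem 3.4 holds for the W-cycle.

## References

1. R. E. Bank and T. Dupont, *An optimal order process for solving finite element equations*, Math. Comp., 36 (1981), pp. 35–51.
2. F. A. Bornemann, *An adaptive multilevel approach to parabolic equations III. 2D error estimation and multilevel preconditioning*, Impact Comput. Sci. Engrg., 4 (1992), pp. 1–45.
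3. J. P. Borthagaray, R. H. Nochetto, S. Wu, and J. Xu, *Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains*, arXiv:2103.12891.
4. J. H. Bramble and J. E. Pasciak, *New estimates for multilevel algorithms including the V-cycle*, Math. Comp., 60 (1993), pp. 447–471.
5. S. C. Brenner, *Convergence of the multigrid V-cycle algorithm for second-order boundary value problems without full elliptic regularity*, Math. Comp., 71 (2002), pp. 507–525.
6. M. Chen, W. Bu, W. Qi, and Y. Wang, *Uniform convergence of multigrid finite element method for time-dependent Riesz tempered fractional problem*, arXiv:1711.08209.
7. M. Faustmann, P. Hilbert, A. Miraçi, and D. Praetorius, *Robust multigrid on adaptive meshes for the integral fractional Laplacian*, arXiv:2611.06577.
8. Y. Jiang and X. Xu, *Multigrid methods for space fractional partial differential equations*, J. Comput. Phys., 302 (2015), pp. 374–392.
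9. T. V. Kolev, J. Xu, and Y. Zhu, *Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients*, arXiv:1411.7092.
10. R. Kornhuber and H. Yserentant, *Multilevel methods for elliptic problems on domains not resolved by the coarse grid*, Contemp. Math., 180 (1994), pp. 49–60.
11. S. Larsson, V. Thomée, and S. Z. Zhou, *On multigrid methods for parabolic problems*, J. Comput. Math., 13 (1995), pp. 193–205.
12. J. Lottes, *Optimal polynomial smoothers for multigrid V-cycles*, arXiv:2202.08830.
13. M. A. Olshanskii and A. Reusken, *On the convergence of a multigrid method for linear reaction-diffusion problems*, Computing, 65 (2000), pp. 193–202.
14. P. Oswald, *Multilevel Finite Element Approximation*, Teubner, Stuttgart, 1994.
15. A. Reusken and M. Soemers, *On the robustness of a multigrid method for anisotropic reaction-diffusion problems*, Computing, 80 (2007), pp. 299–317.
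16. J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.
17. J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc., 15 (2002), pp. 573–597.
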